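# POSTERIOR CONCENTRATION BY ELIMINATION: AN ELEMENTARY PROOF FOR ACTIVE HYPOTHESIS ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifying a hypothesis from noisy answers is harder to analyze than identifying it from exact ones, because no answer rules a candidate out. The main theorem of *Active Hypothesis Analysis* (AHA) bounds the probability that an adaptive controller's posterior has not concentrated after $T$ questions. Its proof uses a fractional moment of the posterior odds and Markov's inequality. We prove the theorem, with the same hypotheses and constants, by a reduction to noiseless elimination. Each wrong candidate is assigned a game in which a discriminating question either ends play or is answered by a fair coin. Posterior weights are proportional to the squares of transcript probabilities in these games, and the theorem follows from $\sum a_k^2\le(\sum a_k)^2$. No moment is computed and no lemma is invoked. The argument is an elementary form of the classical Bhattacharyya method. It also extends to all rounds after $T$ simultaneously and to a miscalibrated controller.

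## 1 INTRODUCTION

Exact answers make hypothesis identification easy to analyze. If each question exposes a given wrong candidate with probability at least $\alpha$, that candidate survives $T$ questions with probability at most $(1-\alpha)^T$. Adding over the $n-1$ wrong candidates finishes the argument. Noise appears to break this reasoning, since a contradicted candidate only loses weight and may later regain it.

Anonymous (2027) treat the noisy case in their analysis of AHA, a controller that puts binary questions to a frozen language model. We take their Theorem 2, the guarantee for that controller, as their main theorem. Its proof follows the square root of each candidate's posterior odds, shows that the expectation contracts, and converts this into a tail bound. The resulting bound nevertheless has the same shape as the noiseless one. This raises a question: *can the noiseless argument itself prove the noisy theorem?*

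**What we find.** It can, when applied to a modified run that we call an *elimination game*. The noiseless argument bounds the probability of surviving the game. Every transcript on which the real controller fails is, up to a constant, at least as likely in the games taken together. These two observations are the whole proof (Appendix A.1).

**Contributions.** **(1)** We prove the AHA concentration theorem at full strength by comparing probabilities of individual transcripts. **(2)** We adapt the argument to remove the fixed horizon and the calibration requirement. **(3)** We show that the elimination rate of the game is the best possible rate under the theorem's hypotheses.

## 2 RELATED WORK: ELIMINATION, MOMENTS, AND CHANGES OF MEASURE

**Noiseless elimination.** The survival argument above is the one behind the Occam's razor bound of Blumer et al. (1987). We use it unchanged.

**Active testing and noisy search.** Adaptive choice of experiments goes back to Chernoff (1959), and Nitinawarat et al. (2013) study its fixed-budget error exponents. Nowak (2011), following Burnashev and Zigangirov, analyzes noisy search through a supermartingale of posterior odds. His exponential bound uses an update parameter strictly above the true noise level, whereas AHA sets the two equal. Roy & Parbhoo (2026) state a different guarantee, with no coverage parameter, for a controller similar to AHA.

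**Fractional moments.** Geometric means of likelihoods are a standard route to error bounds (Bhattacharyya, 1943; Kailath, 1967) and to posterior consistency (Walker, 2004). Kartik et al. (2019) bound fractional moments inductively under adaptive experiments and then apply a Chernoff bound. The proof of Anonymous (2027) belongs to this family and is the simplest earlier proof of their statement that we know.

**Closest arguments.** Bounding a tail by comparing each string's probability with its probability under a second law is the encoding proof of Chernoff's bound (Mulzer, 2018, §3.4). The factor $2\sqrt{\eta(1-\eta)}$ that relates a biased walk to a fair one appears in classical ruin formulas (Feller, 1968, Ch. XIV). Balsubramani (2026) studies normalized geometric-mean laws under adaptive sampling, with a martingale that tracks the normalizing constants. None of these ideas is ours. Our step is to leave the geometric mean unnormalized and read its missing mass as the probability of elimination, so that the noiseless argument handles the adaptivity.

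## 3 PRELIMINARIES: NOISY CHECKS ON A FINITE POOL

**Candidates and checks.** Fix candidates $G_1,\dots,G_n$ with $n\ge2$, a target index $\star$, and a finite set $\mathcal Q$ of binary checks. Candidate $k$ predicts the answer $\hat r_k(q)\in\{0,1\}$ to check $q$. For $k\ne\star$, its discrimination set is
$$\mathcal D_k=\{q\in\mathcal Q:\hat r_k(q)\ne\hat r_\star(q)\}.$$

**Transcripts and beliefs.** In each round the controller selects a check, possibly at random and depending on the past, and receives an answer. A transcript is a sequence $h=(q_1,r_1,\dots,q_t,r_t)$. Write $P(h)$ for the probability that the run begins with $h$. We consider only transcripts with $P(h)>0$.

The controller has a noise parameter $\eta_{\rm upd}\in(0,\frac12)$. Its likelihood $L_k(r\mid q)$ is $1-\eta_{\rm upd}$ if $r=\hat r_k(q)$, and $\eta_{\rm upd}$ otherwise. From a uniform prior, its posterior is
$$\pi_k(h)\ \propto\ \prod_{i=1}^t L_k(r_i\mid q_i).\tag{1}$$
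We write $\pi_k^{(t)}$ for the posterior after $t$ rounds of the real run.

**Assumption 1** (Calibrated answers)**.** *Given the past and the current check $q$, the answer differs from $\hat r_\star(q)$ with probability $\eta\in(0,\frac12)$, and $\eta_{\rm upd}=\eta$.*

**Assumption 2** (Coverage)**.** *In every round and for every $k\ne\star$, the check lies in $\mathcal D_k$ with probability at least $\alpha>0$ given the past.*

Here "the past" means the transcript so far. Assumptions stated for a richer history imply these by averaging, so no generality is lost. Throughout, put
$$b=2\sqrt{\eta(1-\eta)}=\sqrt{1-(1-2\eta)^2}\in(0,1),\qquad c=\alpha(1-b).$$

## 4 ELIMINATION GAMES

**Ask, eliminate, or toss a coin.** There is one game for each wrong candidate. The games are used only in the analysis.

**Definition 1** (Game $k$, for $k\neq\star$)**.** *Given the transcript so far, draw the next check with the same law as in the real run.*

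- *If the check is outside $\mathcal D_k$, answer it as in the real run.*
- *If it is in $\mathcal D_k$, end the game with probability $1-b$. Otherwise answer with a fair coin.*

*Let $S_k(h)$ be the probability that Game $k$ begins with the transcript $h$.*

Both answers are always possible in the real run, so the game visits only transcripts with $P(h)>0$ and is well defined.

**Worked example.** Take the three candidates of Anonymous (2027, Figure 1), with target $G_1$ and $\eta=0.1$. A discriminating check ends a game with probability $0.4$ and returns each answer with probability $0.3$. Fix three checks with predictions $(1,0,1)$, $(1,0,0)$ and $(1,0,0)$, and let all three answers be YES. Then
$$P(h)=0.9^3,\qquad S_2(h)=0.3^3,\qquad S_3(h)=0.9\cdot0.3^2 .$$
These numbers are in the ratio $27:1:3$. Their squares are in the ratio $729:1:9$, which is exactly the posterior.

## 5 ANALYSIS: SURVIVAL AND CONCENTRATION

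### 5.1 The finite-budget guarantee

**Theorem 1** (Finite-budget concentration; Anonymous, 2027, Theorem 2)**.** *Under Assumptions 1 and 2, for every budget $T$ and every $0<\delta<1$,*
$$\Pr\{\pi_\star^{(T)}\le1-\delta\}\ \le\ (n-1)\sqrt{\frac{1-\delta}{\delta}}\,(1-c)^T\ \le\ (n-1)\sqrt{\frac{1-\delta}{\delta}}\,e^{-cT}.\tag{2}$$
*If $\delta<\frac12$, $0<\beta<1$ and*
$$T\ge\left\lceil\frac{\log((n-1)/\beta)+\frac12\log((1-\delta)/\delta)}{\alpha\,[1-2\sqrt{\eta(1-\eta)}]}\right\rceil,\tag{3}$$
*then with probability at least $1-\beta$ the target has posterior above $1-\delta$ and is the unique posterior maximizer. If every $\mathcal D_k$ is nonempty and each round selects a uniform check with probability $\varepsilon>0$, Assumption 2 holds with $\alpha=\varepsilon/|\mathcal Q|$.*

Each game survives $T$ rounds with probability at most $(1-c)^T$, and the squaring rule seen in the example transfers this bound to the real run. Appendix A.1 gives the complete proof. Table 1 compares it with the earlier one.

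Table 1: **Which steps are simplified?** Here $R_{k,t}=\pi_k^{(t)}/\pi_\star^{(t)}$.

| Task | Moment proof | Elimination proof |
|---|---|---|
| Describe the posterior | Recursion for the random process $R_{k,t}$ | Comparison of two products at one fixed transcript |
| Handle noise | Bhattacharyya lemma and conditional expectation of $\sqrt{R_{k,t}}$ | The identity $(b/2)^2=\eta(1-\eta)$ |
| Handle adaptivity | A second conditional expectation, iterated over rounds | The noiseless survival bound |
| Combine candidates | $\sqrt{\sum R_k}\le\sum\sqrt{R_k}$ | The same inequality, squared |
| Obtain a probability | Markov's inequality | Addition over transcripts |

### 5.2 Later rounds and miscalibrated answers

Anonymous (2027) note that their theorem covers neither data-dependent stopping nor misspecified noise. Changing the coin in the game gives the following extension.

**Theorem 2** (Lasting concentration without calibration)**.** *Suppose Assumption 2 holds and that, given the past and the current check, each answer is wrong with probability at most $\eta\in(0,\frac12)$. Let $\eta_{\rm upd}\in(0,\frac12)$ be arbitrary, and set*
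$$s=\frac{\log((1-\eta)/\eta)}{2\log((1-\eta_{\rm upd})/\eta_{\rm upd})}.$$
*Then for every $T$ and every $0<\delta<1$,*
$$\Pr\{\pi_\star^{(t)}\le1-\delta\text{ for some }t\ge T\}\le(n-1)^{\max(1,s)}\left(\frac{1-\delta}{\delta}\right)^{s}(1-c)^T.\tag{4}$$

When $\eta_{\rm upd}=\eta$ we have $s=\frac12$, so Eq. (2) holds unchanged at any data-dependent time that is at least $T$. Miscalibration affects only the prefactor. The proof adds over the transcripts at which failure first occurs, and needs no optional stopping theorem (Appendix A.2).

### 5.3 The elimination rate is exact

**Proposition 1** (Matching rate)**.** *For every $\alpha\in(0,1]$ and $\eta\in(0,\frac12)$, some two-candidate instance satisfies Assumptions 1 and 2 and has*
$$\Pr\{\pi_\star^{(T)}\le\tfrac12\}\ge\frac{(1-c)^T}{T+1}\qquad\text{for all even }T.$$

Thus passing to the games loses nothing in the worst-case exponential rate. The proof counts tied transcripts (Appendix A.3).

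**Limitations.** The earlier proof is already short, and our gain lies more in prerequisites and computation than in length. The two proofs bound the same quantity: the survival probability of Game $k$ equals $\mathbb E\sqrt{R_{k,T}}$. We therefore claim a more elementary derivation, not a mechanism independent of the Bhattacharyya method. We offer no simplification of Theorem 1 of Anonymous (2027), a score-margin bound that is one application of Cauchy–Schwarz. Our Theorem 2 does not cover stopping before round $T$, and an average error rate does not establish its conditional error bound.

## 6 CONCLUSION

The AHA guarantee follows from the noiseless elimination bound, with the elimination probability $\alpha$ reduced to $\alpha(1-b)$. The link is that posterior weights are proportional to squared transcript probabilities in the games. This gives a proof from finite sums and products, and it identifies the constant $c$ as a per-round probability of elimination.

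## A COMPLETE PROOFS

### A.1 Concentration by elimination

*Proof of Theorem 1.* Let $h$ range over transcripts of length $T$, and $k$ over wrong candidates. Whatever has happened so far, the next round ends Game $k$ with probability at least $\alpha(1-b)=c$. Hence
$$\sum_h S_k(h)\le(1-c)^T.\tag{5}$$

Write $S_k(h)$ and $P(h)$ as products of the probabilities of their successive checks and answers. The factors differ only at answers to checks in $\mathcal D_k$, where $b/2$ replaces $L_\star$. At those checks $(b/2)^2=\eta(1-\eta)=L_\star L_k$, and at all others $L_k=L_\star$. So Eq. (1) gives $S_k(h)^2/P(h)^2=\pi_k(h)/\pi_\star(h)$. Whenever $\pi_\star(h)\le1-\delta$, therefore,
$$\Big(\sum_k S_k(h)\Big)^2\ \ge\ \sum_k S_k(h)^2\ =\ \frac{1-\pi_\star(h)}{\pi_\star(h)}\,P(h)^2\ \ge\ \frac{\delta}{1-\delta}\,P(h)^2.$$
Take square roots, add over these $h$, and apply Eq. (5) to each of the $n-1$ games. With $1-c\le e^{-c}$, this is Eq. (2).

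For the remaining claims, Eq. (3) makes the right side of Eq. (2) at most $\beta$, and a posterior above $\frac12$ is the unique maximum. Uniform exploration selects any fixed member of $\mathcal D_k$ with probability at least $\varepsilon/|\mathcal Q|$. □

### A.2 First failures and a general coin

*Proof of Theorem 2.* Put $\rho=\sqrt{\eta/(1-\eta)}<1$, so that $\rho=(\eta_{\rm upd}/(1-\eta_{\rm upd}))^s$. Modify Game $k$ at checks in $\mathcal D_k$ as follows. Let $p\le\eta$ be the real error probability given the transcript and the check. Return the target's answer with probability $(1-p)\rho$, return the other answer with probability $p/\rho$, and otherwise end the game.

The sum $(1-p)\rho+p/\rho$ increases with $p$ and equals $b$ at $p=\eta$. An answer that is impossible in the real run remains impossible. The game is thus well defined, and it survives $T$ rounds with probability at most $(1-c)^T$.

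Let $x_k(h)$ be the number of correct answers minus the number of wrong answers in $h$, counting only checks in $\mathcal D_k$. Comparing factors gives
$$\frac{S_k(h)}{P(h)}=\rho^{x_k(h)}=\left(\frac{\pi_k(h)}{\pi_\star(h)}\right)^{s}.\tag{6}$$
Any $n-1$ nonnegative numbers satisfy $(\sum a_k)^s\le A\sum a_k^s$ with $A=(n-1)^{\max(0,s-1)}$. This is subadditivity for $s\le1$ and convexity for $s\ge1$. Taking $a_k=\pi_k(h)/\pi_\star(h)$ shows that $\pi_\star(h)\le1-\delta$ implies
$$P(h)\le A\left(\frac{1-\delta}{\delta}\right)^s\sum_{k\ne\star}S_k(h).\tag{7}$$

We finish with the first-crossing device of Ville (1939). Call $h$ *failing* if it has length at least $T$ and $\pi_\star(h)\le1-\delta$. Let $\mathcal B$ be the set of failing transcripts with no failing proper prefix. The left side of Eq. (4) equals $\sum_{h\in\mathcal B}P(h)$. A play of Game $k$ begins with at most one member of $\mathcal B$, and can do so only by surviving $T$ rounds. Hence $\sum_{h\in\mathcal B}S_k(h)\le(1-c)^T$. Adding Eq. (7) over $\mathcal B$ proves Eq. (4). □

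### A.3 Tied transcripts

*Proof of Proposition 1.* Take the target, one wrong candidate $k$, and two checks, exactly one of which lies in $\mathcal D_k$. Select that check with probability $\alpha$ in each round, independently of the past, and let the answers satisfy Assumption 1.

The game of Definition 1 survives $T=2m$ rounds with probability exactly $(1-c)^T$. Given survival, the count $x_k$ from Appendix A.2 is a sum of $2m$ independent, identically distributed, symmetric steps in $\{-1,0,1\}$. Let $p_j$ be the probability that $m$ such steps sum to $j$. By symmetry and Cauchy–Schwarz, the conditional probability that $x_k=0$ is
$$\sum_{j=-m}^m p_j\,p_{-j}=\sum_{j=-m}^m p_j^2\ \ge\ \frac1{2m+1}.$$
When $x_k(h)=0$, Eq. (6) gives $\pi_\star(h)=\frac12$ and $P(h)=S_k(h)$. These transcripts therefore have total probability at least $(1-c)^T/(T+1)$ in the real run. □
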